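# Sharp Per-Example Guarantees for Rounding Binary-Weighted Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy rounding algorithm of Chevaleyre, Koriche and Zucker rests on a lemma which asserts that the rounding error can be controlled on every example, at every step, relative to the scale of that example. We show that the lemma is false, and we determine how much of it can be recovered. For $m$ examples, $n$ features and arbitrary fractional weights, each partial error is divided by half the Euclidean norm of the corresponding part of the example. The best worst-case ratio for a deterministic rule that reads the features in order is $\sqrt{2\ln(mn)}+o(1)$, as $n\to\infty$ with $2\le m\le\exp(n^{1/6})$. Thus it is unbounded even for two examples. When the whole sample may be consulted, the best ratio is bounded independently of $n$. It equals $\sqrt{2\ln m}+o(1)$ as $m\to\infty$ with $n\ge4\ln^2m$. This last upper bound is an existence result, proved through a local lemma for intervals of bounded overlap.

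## 1. Introduction

A linear classifier with weights in $\{0,1\}$ is easy to read and hard to train. A natural approach is to find a good fractional vector $\mathbf w\in[0,1]^n$ and round it to some $\mathbf c\in\{0,1\}^n$. The quality of the result depends on how far the scores of the training examples $\mathbf x_1,\dots,\mathbf x_m$ move. A bound on their average displacement controls the hinge loss. To certify that particular predictions are unchanged, one needs a bound for each example. Since rescaling an example does not change its predicted label, that bound should be proportional to the example's own norm.

Chevaleyre et al. (2013) propose a guarantee of this kind. Their greedy rounding algorithm (GR) fixes $c_1,\dots,c_n$ in turn. Its analysis (their Lemma 7 and Theorem 8) asserts that

$$\theta_{i,k}^2\le\sigma_{i,k}^2\qquad\text{for all } i\le m,\ k\le n,\tag{1}$$

where

$$\theta_{i,k}=\sum_{j\le k}x_{i,j}(c_j-w_j),\qquad \sigma_{i,k}^2=\sum_{j\le k}x_{i,j}^2w_j(1-w_j).$$

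We show that (1) cannot be maintained, and that GR can reach a step with no admissible value. For fixed $m\ge2$, the right side of (1) must be multiplied by $\Theta(\sqrt n)$ in the worst case. If only $k=n$ is required, the worst-case factor over all $n$ is $\Theta(\sqrt m)$.

The main subject of this paper is a weaker consequence of (1), namely $|\theta_{i,k}|\le\frac12\|\mathbf x_{i,1:k}\|_2$. Define the *distortion* of $\mathbf c$ as the least $D$ such that

$$|\theta_{i,k}|\le\frac D2\,\|\mathbf x_{i,1:k}\|_2\qquad\text{for all } i,k.$$

Such a rounding preserves the prediction on every example with $|\langle\mathbf w,\mathbf x_i\rangle|>D\|\mathbf x_i\|_2/2$. We determine the optimal distortion up to a vanishing additive term. The worst case is taken over all samples and all $\mathbf w\in[0,1]^n$, whether or not $\mathbf w$ minimizes a loss.

For deterministic rules that choose $c_k$ from the first $k$ features and weights, we prove

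$$D_{\rm seq}(m,n)=\sqrt{2\ln(mn)}+o(1)\qquad\big(n\to\infty,\ \ 2\le m\le e^{n^{1/6}}\big).$$

With one example, distortion $1$ is attainable. With two, no such rule beats, by any additive constant, the bound given by independent rounding and a union bound over all $mn$ constraints. The hard instances have features of very different magnitudes, and we determine the effect of limiting them. For instance, if $m\ge2$ is fixed and the nonzero features of each example are within a factor $n$ of one another in magnitude, the answer is $\sqrt{2\ln\ln n}+o(1)$.

For roundings that may depend on the whole sample, we prove

$$D_{\rm off}(m,n)=\sqrt{2\ln m}+o(1)\qquad\big(m\to\infty,\ \ n\ge4\ln^2m\big),$$

and the upper bound holds for every $n$. Controlling all prefixes therefore costs only $o(1)$ more than controlling the $m$ final scores. We do not give an efficient algorithm for this bound.

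These questions belong to discrepancy theory. If the norms are known in advance and only $k=n$ matters, the method of conditional expectations gives $\sqrt{2\ln(2m)}$ (Raghavan, 1988). For all prefixes, the union bound gives $\sqrt{2\ln(2mn)}$. The argument of Bárány and Grinberg (1981), which keeps at most $m$ weights fractional, gives $O(\sqrt m)$. This is the best earlier bound independent of $n$ that we know of. The Euclidean Steinitz–Bergström theorem (OpenAI, 2026) also controls all prefixes independently of $n$, but by $O(\sqrt m)$ times the largest norm of a feature column. Lower bounds for online balancing (Spencer, 1977; Kulkarni et al., 2024) likewise use a fixed scale. A discrepancy of order $\sqrt n$ after $n$ unit vectors in the plane is compatible with constant distortion. Self-normalized martingales are studied in online regression (see Chen et al., 2026), where the signs are random noise. Here the signs are chosen by the rounding rule.

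## 2. Per-Example Rounding Errors

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. An *instance* consists of $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^n$ and $\mathbf w\in[0,1]^n$. Put $\nu_{i,k}=\|\mathbf x_{i,1:k}\|$ and $u_{i,k}=2\theta_{i,k}/\nu_{i,k}$, with $u_{i,k}=0$ when $\nu_{i,k}=0$. The distortion is $\max_{i,k}|u_{i,k}|$. We also put $\xi_j=2(c_j-w_j)$, which is a sign when $w_j=1/2$.

The quantity $D_{\rm off}(m,n)$ is the supremum over instances of the least possible distortion. A *sequential rule* computes $c_k$ deterministically from $\mathbf w_{1:k}$ and the prefixes $\mathbf x_{i,1:k}$. An instance has *range* at most $\Delta$ if, within each example, the ratio of any two nonzero magnitudes is at most $\Delta$. We write $D_{\rm seq}(m,n,\Delta)$ for the optimal worst-case distortion of a sequential rule on these instances. The rule may know $m$, $n$ and $\Delta$. Finally, $D_{\rm seq}(m,n)=D_{\rm seq}(m,n,\infty)$.

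### 2.1. Bounds Relative to the Variance

GR starts from a minimizer $\mathbf w$ of the hinge loss over $[0,1]^n$. At step $k$, it admits a value $a\in\{0,1\}$ if

$$\big(\theta_{i,k-1}+x_{i,k}(a-w_k)\big)^2\le\theta_{i,k-1}^2+x_{i,k}^2w_k(1-w_k)\quad\text{for all } i.\tag{2}$$

Lemma 7 of Chevaleyre et al. (2013) states that such a value exists. Its proof provides a value for each $i$ separately, and these values can differ.

For a counterexample, take hinge parameter $\gamma=1$ and the positive examples

$$(2,0),\ (-1,0),\ (0,2),\ (0,-1),\ (1,1),\ (1,-1),\ (-1,1).$$

On $[0,1]^2$, the total loss is $g(w_1)+g(w_2)+(1-w_1-w_2)_++2$, where $g(t)=(1-2t)_++1+t$. Its unique minimizer is $(1/2,1/2)$. At step 2, the example $(1,1)$ excludes $c_2=c_1$, and $(1,-1)$ excludes $c_2\ne c_1$.

The excess risk bound $\max_i\|\mathbf x_i\|/(2\gamma)$ of that paper is easily repaired. One requires only the sum of the inequalities (2) over $i$, which holds in expectation, and applies Cauchy–Schwarz. The simultaneous guarantee loses a polynomial factor.

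**Theorem 1.**

*(a) Every instance has a rounding with $\theta_{i,n}^2\le36\sqrt m\,\sigma_{i,n}^2$ for all $i$. For $m\ge5$ and $n=m-1$, some instance requires a factor of at least $\sqrt{m-1}-1$.*

*(b) Every instance has a rounding with $\theta_{i,k}^2\le36\sqrt{mn}\,\sigma_{i,k}^2$ for all $i,k$. For $m=2$ and $n\ge4$, some instance requires a factor of at least $\sqrt n/10$.*

*Proof.* Our rounding keeps integral weights unchanged, so examples with $\sigma_{i,n}=0$ can be discarded. Scale the others so that $\sigma_{i,n}=1$. Let $v_j=w_j(1-w_j)$, $\tau=m^{1/4}$ and $J=\{j:\max_i|x_{i,j}|>\tau\}$. Then $\sum_{j\in J}v_j\le m/\tau^2=\tau^2$.

Round the weights in $J$ to the nearest integer. By Cauchy–Schwarz, the resulting error on example $i$ is at most $2\sum_{j\in J}|x_{i,j}|v_j\le2\tau$.

Round the other weights independently, with $\mathbb P[c_j=1]=w_j$. Their error $Z_i$ is a sum of independent centered terms bounded by $\tau$, with total variance at most 1. The inequality of Bennett (1962) gives $\mathbb P[|Z_i|>t]\le2(e/(\tau t))^{t/\tau}$, which is less than $1/m$ for $t=4\tau$. Hence some rounding has all errors at most $6\tau$. This is the upper bound in (a). Applying it to the $mn$ prefixes gives the upper bound in (b).

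For both lower bounds, take $w_j=1/\sqrt n$ for all $j$ and include the example $(1,\dots,1)$. If $\mathbf c=\mathbf 0$, this example has $\theta^2/\sigma^2\ge\sqrt n$ at $k=n$.

For (a), add the $n$ unit vectors. If $c_j=1$, the $j$th one has ratio $(1-w_j)/w_j=\sqrt n-1$.

For (b), add the example $x_{2,j}=4^j$. At the first $k$ with $c_k=1$, we have $\theta_{2,k}\ge4^k/3$ and $\sigma_{2,k}^2\le\frac{16}{15}16^k/\sqrt n$. The ratio is at least $\sqrt n/10$. □

### 2.2. Lower Bounds on the Distortion

Throughout this subsection, $w_j=1/2$ for all $j$. We start with a standard binomial estimate.

**Lemma 2.** *Let $\mu\ge2$ and $T=\lceil\mu^4\rceil$. The probability $q$ that a sum of $T$ independent fair signs is at least $\mu\sqrt T$ satisfies $q\ge e^{-\mu^2/2}/(62\mu^4)$.*

*Proof.* Let $d$ be the least integer that is at least $\mu\sqrt T$ and has the parity of $T$. Then $d\le T$, and $r=d/\sqrt T$ is at most $\mu+2/\mu^2$. By the entropy bound on binomial coefficients, the sum equals $d$ with probability at least $e^{-TI(d/T)}/(T+1)$, where

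$$I(y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}\le\frac{y^2}2+y^4 .$$

The result follows from $TI(d/T)\le r^2/2+r^4/T\le\mu^2/2+4$ and $T+1\le\frac98\mu^4$. □

The offline lower bound is the usual first-moment argument.

**Theorem 3.** *As $m\to\infty$ with $n\ge4\ln^2m$, we have $D_{\rm off}(m,n)\ge\sqrt{2\ln m}-o(1)$, even if only $k=n$ is counted.*

*Proof.* Take $\mu^2=2\ln m-10\ln\ln m$ in Lemma 2. For large $m$, we have $T\le n$ and $mq\ge T$. Draw the examples independently and uniformly from $\{\pm1\}^T$, and pad them with zeros. The expected number of $\boldsymbol\xi\in\{\pm1\}^T$ with $\langle\boldsymbol\xi,\mathbf x_{i,1:T}\rangle<\mu\sqrt T$ for all $i$ is at most $2^Te^{-mq}<1$. So some sample has no such $\boldsymbol\xi$. □

Against a sequential rule, we repeat a short experiment at increasing scales. In each round, $m-1$ *guard* examples forbid a small set of sign patterns. A rule that always avoids this set is slightly predictable, and the remaining example records a sequence of bets on its decisions. Turning an unlikely event into a betting strategy is a classical idea (Ville, 1939).

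**Theorem 4.** *Let $m\ge2$, $\mu\ge2$ and*

$$n\ge1000\,\mu^{10}\max\{1,\ e^{\mu^2/2}/m\}.$$

*For every sequential rule, there is an instance of range at most $2^n$ on which $\max_i|u_{i,n}|\ge\mu-\mu^{-2}$.*

*Proof.* Let $T$ and $q$ be as in Lemma 2. For $\mathbf s_2,\dots,\mathbf s_m\in\{\pm1\}^T$, put

$$B=\{\boldsymbol\xi\in\{\pm1\}^T:\ \langle\boldsymbol\xi,\mathbf s_i\rangle\ge\mu\sqrt T\text{ for some }i\},\qquad p=2^{-T}|B|.$$

By averaging over random choices, we can fix these vectors so that

$$p\ge1-(1-q)^{m-1}\ge\tfrac14\min\{1,mq\}.$$

Let $R=\lceil\mu^2/p\rceil$. Lemma 2 gives $TR\le4\mu^6/p\le n$.

We build the instance while running the rule, in at most $R$ rounds of $T$ features each. Since the rule is deterministic and sequential, it makes the same decisions on the completed instance.

Let $H=2T$. In round $r$, each example $i\ge2$ receives the features $H^r\mathbf s_i$. For a sign string $\pi$, let $F(\pi)$ be the number of its extensions in $\{\pm1\}^T\setminus B$. If the rule has produced $\pi$ so far in the current round, the next feature of example 1 is

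$$b=\frac{F(\pi,+1)-F(\pi,-1)}{F(\pi)}\in[-1,1],$$

or $b=0$ if $F(\pi)=0$. We stop after the first round whose signs form a string in $B$, or after round $R$. All remaining features are zero. Nonzero values of $|b|$ are at least $2^{-T}$, and $H^R\le2^{TR}$, so the range is at most $2^n$.

Suppose first that round $r$ produces a string in $B$, witnessed by $\mathbf s_i$. The earlier features of example $i$ have $L_1$-norm at most $TH^r/(H-1)$ and Euclidean norm at most $\sqrt TH^r/(H-1)$. Hence

$$u_{i,n}\ge\frac{\mu\sqrt T-T/(H-1)}{\sqrt T\,H/(H-1)}=\mu-\frac{\mu+\sqrt T}{2T}\ge\mu-\mu^{-2}.$$

Suppose now that all $R$ rounds avoid $B$. Each step multiplies $F$ by $(1+\xi_jx_{1,j})/2$, and each round takes $F$ from $(1-p)2^T$ to $1$. Therefore

$$\prod_j(1+\xi_jx_{1,j})=(1-p)^{-R}\ge e^{\mu^2}.$$

All factors are positive, and $\ln(1+y)\le y-y^2/4$ on $(-1,1]$. It follows that

$$\sum_j\xi_jx_{1,j}\ge\mu^2+\tfrac14\|\mathbf x_1\|^2\ge\mu\|\mathbf x_1\|.$$

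The first inequality shows that $\mathbf x_1\ne\mathbf 0$, so $u_{1,n}\ge\mu$. □

GR consults the whole sample when choosing between admissible values, but its test (2) is sequential. Any sequential test that always admits a value yields a sequential rule, by taking the smallest admitted value. Theorem 4 therefore limits what any such replacement for (2) can certify for arbitrary fractional weights.

## 3. Rounding Methods

We now match both lower bounds. The first method conditions randomized rounding on all the constraints. The second replaces the test of GR by a potential function.

### 3.1. Conditioned Randomized Rounding

We will reduce the problem to constraints supported on intervals, with few intervals through each point. The usual local lemma does not suffice, because one long interval can meet arbitrarily many short ones. We first fit the intervals to a tree.

An *interval tree* is a binary tree whose nodes are intervals. Its root is $[n]$, its leaves are singletons, and each internal node is the disjoint union of its two children.

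**Lemma 5.** *Consider a finite family of nonempty intervals of $[n]$, with repetitions allowed, such that each point lies in at most $M$ of them. There is an interval tree in which each member can be assigned one or two disjoint nodes covering it, called its anchors, so that each point lies in an anchor of at most $2M$ members.*

*Proof.* We maintain a partition of $[n]$ into consecutive cells, starting from the singletons. Each member of size one is assigned to its own cell. A *cut* is a boundary between two current cells. Let $\kappa(y)$ be the number of unassigned members crossing the cut $y$, and put $\kappa=0$ at the two ends of $[n]$. For a cell $Q$, let $h(Q)$ be the maximum over $j\in Q$ of the number of assigned members with an anchor containing $j$.

We maintain two properties: every unassigned member crosses a cut, and every cell $Q$ satisfies

$$h(Q)+\kappa(\text{left end of }Q)+\kappa(\text{right end of }Q)\le2M.\tag{3}$$

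Both hold initially.

If an unassigned member crosses exactly one cut, assign it to the two adjacent cells. For each of these cells, $h$ increases by one and one value of $\kappa$ decreases by one. So (3) is preserved.

Otherwise, every unassigned member crosses at least two cuts. Delete a cut $y$ with the largest $\kappa(y)$, and make the merged cell the parent of the two old cells. Its value of $h$ equals that of one child. Compared with (3) for that child, $\kappa(y)$ is replaced by a value that is no larger. So both properties are preserved.

When no cut remains, every member is assigned, and (3) gives the result. □

Call a random vector $\boldsymbol\xi$ *$K$-subgaussian* if $\mathbb E\,e^{\langle\mathbf z,\boldsymbol\xi\rangle}\le e^{K\|\mathbf z\|^2/2}$ for all $\mathbf z$. This implies $\mathbb P[|\langle\mathbf z,\boldsymbol\xi\rangle|>\sqrt K\|\mathbf z\|t]\le2e^{-t^2/2}$. The next lemma is standard chaining, started from a fine mesh in order to preserve the leading constant.

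**Lemma 6.** *Let $\boldsymbol\xi$ be $K$-subgaussian, $\|\mathbf a\|\le1$, $0<\eta\le1$ and $t\ge1$. Put $S_k=\sum_{j\le k}a_j\xi_j$. Then*

$$\mathbb P\Big[\max_k|S_k|>\sqrt K(1+10\eta)t\Big]\le9\eta^{-2}e^{-t^2/2}.$$

*Proof.* Let $v_k=\sum_{j\le k}a_j^2$. For $\ell\ge0$, let $\pi_\ell(k)$ be the least $k'\ge0$ with $\lfloor4^\ell v_{k'}/\eta^2\rfloor=\lfloor4^\ell v_k/\eta^2\rfloor$. The map $\pi_\ell$ takes at most $2\cdot4^\ell/\eta^2$ values, and $S_{\pi_\ell(k)}=S_k$ for large $\ell$. For $\ell\ge1$, the value $\pi_\ell(k)$ determines $\pi_{\ell-1}(k)$, and the coefficient vector of $S_{\pi_\ell(k)}-S_{\pi_{\ell-1}(k)}$ has norm at most $\eta2^{1-\ell}$.

Consider the inequalities

$$|S_{\pi_0(k)}|\le\sqrt K\,t,\qquad|S_{\pi_\ell(k)}-S_{\pi_{\ell-1}(k)}|\le\sqrt K\,\eta\,2^{1-\ell}(t+2\ell)\quad(\ell\ge1).$$

By a union bound, they hold for all $k$ except with probability at most

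$$4\eta^{-2}e^{-t^2/2}\sum_{\ell\ge0}(4/e^2)^\ell\le9\eta^{-2}e^{-t^2/2}.$$

Their sum gives $|S_k|\le\sqrt K\,(t+\eta(2t+8))\le\sqrt K(1+10\eta)t$. □

The following lemma is the main step. Its outer induction is that of the local lemma (Erdős and Lovász, 1975), and the comparison of conditional distributions follows Haeupler et al. (2011). We add a symmetry that keeps the rounding unbiased after conditioning. As a result, conditioning only inflates the subgaussian constant, and the inflation accumulates along paths of the tree. It does not depend on the total number of constraints inside an interval.

**Lemma 7.** *Let $N\ge4$ be an integer, $\eta=1/N$, and $\mathbf w\in\{0,\eta,2\eta,\dots,1\}^n$. Let $\mathbf a_e$ be finitely many vectors of norm at most 1, supported on intervals $I_e$, with each point in at most $M\ge1$ of these intervals. Then some $\mathbf c\in\{0,1\}^n$ satisfies*

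$$\Big|\sum_{j\le k}a_{e,j}\xi_j\Big|\le\mu:=(1+12\eta)\sqrt{2\ln(72MN^5)}\qquad\text{for all }e,k.$$

*Proof.* Choose a tree and anchors by Lemma 5. Draw independent uniform seeds $U_j\in\{0,\dots,N-1\}$, and set $c_j=1$ exactly when $U_j<Nw_j$. To *rotate* a node $Q$ is to add the same residue modulo $N$ to all seeds in $Q$.

Let $A_e$ be the event that the required inequality fails for $e$ and some $k$. Let $B_e$ be the union of the at most $N^2$ images of $A_e$ under separate rotations of the anchors of $e$. Then $B_e$ depends only on the seeds in those anchors, and it is invariant under rotating either anchor.

For a set $\mathcal S$ of constraints, let $G_{\mathcal S}$ be the event that no $B_e$ with $e\in\mathcal S$ occurs. Call a node *free* for $\mathcal S$ if it is not strictly contained in an anchor of a member of $\mathcal S$. Each such anchor then lies inside the node or is disjoint from it. Hence rotating a free node preserves $G_{\mathcal S}$, and so preserves the distribution conditioned on $G_{\mathcal S}$.

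Put $\beta=\eta/(4M)$, so that $(1-\beta)^{-2M}\le1+\eta$. We prove by induction on $|\mathcal S|$ that

$$\mathbb P[G_{\mathcal S}]>0\quad\text{and}\quad\mathbb P[B_e\mid G_{\mathcal S}]\le\beta\ \text{ for all }e.\tag{4}$$

For the set of all constraints, this proves the lemma.

Assume (4) for all proper subsets of $\mathcal S$. Adding constraints one at a time shows that $\mathbb P[G_{\mathcal S}]>0$. It also shows that, for $\mathcal S''\subseteq\mathcal S'\subseteq\mathcal S$ and every nonnegative random variable $f$,

$$\mathbb E[f\mid G_{\mathcal S'}]\le(1-\beta)^{-|\mathcal S'\setminus\mathcal S''|}\,\mathbb E[f\mid G_{\mathcal S''}].\tag{5}$$

*A product bound.* Fix $\mathbf z\in\mathbb R^n$, and write $\mathbf z_Q$ for its restriction to a node $Q$. Define $1+g_Q$ as the average of $e^{\langle\mathbf z_Q,\boldsymbol\xi\rangle}$ over the $N$ rotations of $Q$. Each $\xi_j$ with $j\in Q$ averages to zero over these rotations, so $g_Q\ge0$ by Jensen's inequality.

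Let $d(Q)$ be the number of constraints anchored at $Q$. Let $h(Q)$ be the largest sum of $d$ along a path from $Q$ down to a leaf, including $Q$. Put $K_Q=(1-\beta)^{-h(Q)}$. Since $h(Q)\le2M$, we have $K_Q\le1+\eta$.

We claim that, for every $\mathcal S'\subseteq\mathcal S$ and every family $\mathcal Q$ of disjoint nodes that are free for $\mathcal S'$,

$$\mathbb E\Big[\prod_{Q\in\mathcal Q}g_Q\ \Big|\ G_{\mathcal S'}\Big]\le\prod_{Q\in\mathcal Q}\Big(e^{K_Q\|\mathbf z_Q\|^2/2}-1\Big).\tag{6}$$

We use a second induction, on the total number of nodes in the subtrees rooted in $\mathcal Q$. The empty family is trivial. Otherwise, pick $Q\in\mathcal Q$ and remove from $\mathcal S'$ the constraints anchored at $Q$. By (5), this costs a factor of at most $(1-\beta)^{-d(Q)}$.

- If $Q$ is a leaf, then $g_Q$ is a constant, and it is at most $e^{\|\mathbf z_Q\|^2/2}-1$ by Hoeffding's lemma. Apply the induction hypothesis to $\mathcal Q\setminus\{Q\}$, and put $K'=1$.
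- If $Q$ has children $Q_1,Q_2$, then both are now free. Averaging over separate rotations of the children leaves the other factors unchanged. It replaces $g_Q$ by
$$(1+g_{Q_1})(1+g_{Q_2})-1=g_{Q_1}+g_{Q_2}+g_{Q_1}g_{Q_2}.$$
Apply the induction hypothesis to the three resulting products, and put $K'=\max\{K_{Q_1},K_{Q_2}\}$.

In both cases, the other nodes contribute their factors in (6), and $Q$ contributes at most

$$(1-\beta)^{-d(Q)}\big(e^{K'\|\mathbf z_Q\|^2/2}-1\big)\le e^{K_Q\|\mathbf z_Q\|^2/2}-1.$$

Here we used $r(e^s-1)\le e^{rs}-1$ for $r\ge1$ and $s\ge0$. This proves (6).

*Completing the induction.* Fix $e$. Obtain $\mathcal S'$ from $\mathcal S$ by removing every constraint with an anchor that strictly contains an anchor of $e$. At most $4M$ constraints are removed, and the anchors of $e$ are free for $\mathcal S'$. For $\mathbf z$ supported on those anchors, rotation invariance and (6) give

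$$\mathbb E\big[e^{\langle\mathbf z,\boldsymbol\xi\rangle}\mid G_{\mathcal S'}\big]=\mathbb E\Big[\prod_{Q\text{ anchor of }e}(1+g_Q)\ \Big|\ G_{\mathcal S'}\Big]\le e^{(1+\eta)\|\mathbf z\|^2/2}.$$

Apply Lemma 6 to these coordinates with $t^2=2\ln(72MN^5)$, noting that $\sqrt{1+\eta}\,(1+10\eta)\le1+12\eta$. All rotated images of $A_e$ have the same conditional probability, so

$$\mathbb P[B_e\mid G_{\mathcal S'}]\le9N^4e^{-t^2/2}=\beta/2.$$

Finally, (5) gives $\mathbb P[B_e\mid G_{\mathcal S}]\le(1+\eta)^2\beta/2\le\beta$. □

**Theorem 8.** *There is an absolute constant $C$ such that, for all $m,n\ge1$ and all integers $N\ge4$,*

$$D_{\rm off}(m,n)\le(1+C/N)\sqrt{2\ln(72mN^7)}.$$

*Consequently, $D_{\rm off}(m,n)=\sqrt{2\ln m}+o(1)$ as $m\to\infty$, uniformly over $n\ge4\ln^2m$.*

*Proof.* Let $\eta=1/N$, and suppose first that all weights are multiples of $\eta$. For $i\in[m]$ and $s\in\mathbb Z$, put $r_s=(1+\eta)^s$ and

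$$I_{i,s}=\{j:\ \eta r_s<\nu_{i,j}\le r_s\}.$$

These sets are intervals, and finitely many are nonempty. The restriction of $\mathbf x_i/r_s$ to $I_{i,s}$ has norm at most 1. For each $i$, a point lies in at most $1+\ln N/\ln(1+\eta)\le1+2N\ln N\le N^2$ of these intervals. Apply Lemma 7 with $M=mN^2$, and let $D$ be the distortion of the resulting rounding.

If $D>0$, choose $i,k$ with $|u_{i,k}|=D$, and choose $s$ with $\nu_{i,k}\le r_s<(1+\eta)\nu_{i,k}$. Then $k\in I_{i,s}$. The part of $\mathbf x_i$ before this interval has norm at most $\eta r_s$, so it contributes at most $D\eta r_s$ to $2|\theta_{i,k}|$. The part inside the interval contributes at most $\mu r_s$. Hence $D\le(1+\eta)(\eta D+\mu)$, that is,

$$D\le D_0:=\frac{(1+\eta)\mu}{1-\eta-\eta^2}.$$

For general weights, we first round to the grid, in the spirit of Lovász et al. (1986). Write $N\mathbf w=\mathbf b+\mathbf f$ with $\mathbf b\in\{0,\dots,N-1\}^n$ and $\mathbf f\in[0,1]^n$. Round $\mathbf f$ to $\mathbf c'$ with distortion at most $D_{\rm off}(m,n)$. Then round $(\mathbf b+\mathbf c')/N$ as above. The triangle inequality gives

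$$D_{\rm off}(m,n)\le\eta D_{\rm off}(m,n)+D_0.$$

Since $D_{\rm off}(m,n)\le2\sqrt n$ is finite, it is at most $D_0/(1-\eta)$. This is the first assertion. For the second, take $N=4+\lceil\ln m\rceil$ and use Theorem 3. □

### 3.2. Greedy Rounding with a Potential

Our sequential rule uses the even function

$$\psi(u)=\int_0^\infty\big(\cosh(tu)-1\big)\,e^{-t^2/2}\,\frac{dt}t,$$

which vanishes at zero and increases with $|u|$. It is a symmetric form of the scale-invariant mixture that Koolen and van Erven (2015) use for prediction with expert advice.

---

**Algorithm 1** Greedy Rounding with a Potential

Parameters: $m$ examples and a vector $\mathbf w\in[0,1]^n$

1. For $k=1,\dots,n$, choose $c_k\in\{0,1\}$ to minimize $\sum_{i=1}^m\psi(u_{i,k})$, taking $c_k=0$ in case of a tie.
2. Return $\mathbf c$.

---

If $\nu_{i,k}>0$, then

$$u_{i,k}=\rho\,u_{i,k-1}+a\,\xi_k,\qquad\rho=\frac{\nu_{i,k-1}}{\nu_{i,k}},\quad a=\frac{x_{i,k}}{\nu_{i,k}},\quad\rho^2+a^2=1.$$

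The next lemma bounds the cost of one such step.

**Lemma 9.** *Let $\rho\ge0$ and $\rho^2+a^2=1$. Let $\xi=2(c-w)$, where $c$ is a Bernoulli variable with mean $w$. For every real $u$,*

$$\mathbb E\,\psi(\rho u+a\xi)\le\psi(u)+\min\{\ln(1/\rho),\ \psi(4)\}.$$

*Proof.* Hoeffding's lemma gives $\mathbb E\cosh(t(\rho u+a\xi))\le\cosh(t\rho u)e^{t^2a^2/2}$. For $\rho>0$, it follows that

$$\mathbb E\,\psi(\rho u+a\xi)\le\int_0^\infty\big(\cosh(t\rho u)-1\big)e^{-t^2\rho^2/2}\frac{dt}t+\int_0^\infty\big(e^{-t^2\rho^2/2}-e^{-t^2/2}\big)\frac{dt}t .$$

The first integral equals $\psi(u)$ by a change of variable. The second is a Frullani integral, equal to $\ln(1/\rho)$.

Since $\psi(4)\ge8$, this proves the lemma for $\rho\ge1/2$. For $\rho<1/2$, we also have $|\rho u+a\xi|\le|u|/2+2\le\max\{|u|,4\}$. So the increase is at most $\psi(4)$. □

**Theorem 10.** *Let $n\le\Delta\le\infty$ and $L=\min\{n,\lfloor\log_2\Delta\rfloor\}$. As $n\to\infty$, uniformly over $\Delta$ and over $2\le m\le\exp(L^{1/6})$,*

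$$D_{\rm seq}(m,n,\Delta)=\sqrt{2\ln(mL)}+o(1).$$

*Algorithm 1 attains the upper bound for every $m$, without knowing $n$ or $\Delta$. The lower bound holds even if only $k=n$ is counted.*

*Proof.* The choice of Algorithm 1 is at least as good as a Bernoulli choice with mean $w_k$. So each step increases the total potential by at most the sum of the costs in Lemma 9.

For one example, these costs add up to at most $n\psi(4)$. They also add up to at most $\psi(4)+\ln(\Delta\sqrt n)$, because the logarithms telescope after the first nonzero feature. Since $\Delta\ge n$, we obtain $\psi(u_{i,k})=O(mL)$ for all $i,k$.

For $|u|\ge2$, restricting the defining integral to $[|u|,|u|+1]$ gives

$$\psi(u)\ge\frac{e^{u^2/2}}{7(|u|+1)}.$$

Hence $u_{i,k}^2\le2\ln(mL)+O(\ln\ln(mL))$, which is the upper bound.

For the lower bound, take $\mu^2=2\ln(mL)-12\ln\ln(mL)$. Then

$$\mu^{10}=O(L^{5/6})\qquad\text{and}\qquad\frac{\mu^{10}e^{\mu^2/2}}m=O\Big(\frac L{\ln(mL)}\Big).$$

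For large $L$, Theorem 4 therefore applies to the first $L$ features, with all later features set to zero. The instance has range at most $2^L\le\Delta$. One of its examples satisfies $|u_{i,n}|\ge\mu-\mu^{-2}=\sqrt{2\ln(mL)}-o(1)$. □
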